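# Potential Maximal Cliques and the Limits of Pure Dynamic Programming for Knapsack Problems with Conflict and Forcing Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pferschy and Schauer (2017) obtained an FPTAS for the knapsack problem with a weakly chordal or $P_5$-free conflict graph by dynamic programming over a list of potential maximal cliques. We determine how far pure dynamic programming, modeled by tropical circuits, can improve on this method. Let $\pi(G)$ be the length of a shortest list that captures all independent sets of an $n$-vertex graph $G$. For every graph $G$, every exact pure dynamic program for the knapsack problem with conflict or forcing graph $G$, or for weighted independent set on $G$, has size at least $\pi(G)/(6n)$. This is tight up to a factor polynomial in $n$ and, for the knapsack problems, in the total profit.

Three constructions complement this bound. There are graphs with $\pi(G)\ge n^{\Omega(\log n)}$ such that both knapsack problems have an FPTAS on all their induced subgraphs, when the defining representation is given. It is $\mathcal{NP}$-hard to approximate $\pi(G)$ within any polynomial factor. Finally, there are graphs on which weighted vertex cover has pure dynamic programs of polynomial size, while weighted independent set and the knapsack problem with forcing graph do not.

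*Keywords:* knapsack problem, conflict graph, forcing graph, potential maximal clique, tropical circuit

## 1. Introduction

Let the vertices of a graph $G=(V,E)$ be $n$ items with profits $p_v$ and weights $w_v$, and let $c$ be a capacity. The *knapsack problem with conflict graph* is

$$(KCG)\qquad \max\{p(S)\mid w(S)\le c,\ S\text{ is an independent set of }G\}.$$

In the *knapsack problem with forcing graph* (KFG), the set $S$ must be a vertex cover instead. Without the capacity, KCG is the maximum weight independent set problem (MWIS). We write $P=p(V)$.

Pferschy and Schauer [17] solve KCG by dynamic programming over potential maximal cliques, building on Bouchitté and Todinca [6, 7], Fomin and Villanger [10] and Lokshtanov et al. [15]. For weakly chordal graphs they use all potential maximal cliques. A $P_5$-free graph can have exponentially many, but a short list of relevant ones suffices. The method appears rather specialized, and one might expect that dynamic programs over other decompositions reach further graph classes. We show that pure dynamic programs do not.

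A dynamic program is *pure* if it processes the input numbers only by additions and maxima, or only by additions and minima (Jerrum and Snir [11], Jukna [12]). The closest earlier work is due to Korhonen [14]. He proved that such programs for MWIS have size $2^{\Omega(\mathrm{tw}/\Delta)}$ on graphs of treewidth $\mathrm{tw}$ and maximum degree $\Delta$, and size $2^{\Omega(\mathrm{tw})}$ on graphs excluding a fixed minor. Related bounds are given by Amarilli et al. [2] and Kluk and Nederlof [13]. These results determine the optimal size up to a polynomial for bounded degree and for minor-free graphs. They do not do so for dense graphs, where potential maximal cliques are typically used. For general graphs, Razgon [19] treated the much more restricted model of ordered binary decision diagrams, with a gap of $O(\log n)$ in the exponent.

Our results concern the minimum length $\pi(G)$ of a sufficient list, defined in Section 1.1.

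1. In Section 2 we convert any pure dynamic program for MWIS, KCG or KFG into a list of potential maximal cliques that is larger by a factor of at most $6n$. This gives a lower bound for each individual graph, which is tight up to a factor polynomial in $n$ and $P$.
2. Section 3 provides a tool for bounding $\pi(G)$ from below. In Section 4 we use it to construct a hereditary class on which $\pi$ is superpolynomial, although KCG and KFG have an FPTAS if the representation of the graph is given.
3. All potential maximal cliques can be listed in time polynomial in $n$ and their number [7]. Section 5 shows that a sufficient list cannot be found in time polynomial in $n$ and $\pi(G)$, unless $\mathcal P=\mathcal{NP}$.
4. For conflict graphs, the knapsack constraint costs pure dynamic programming only a pseudopolynomial factor. In Section 6 we show that for forcing graphs it can cost a superpolynomial factor, even with unit profits.

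| problem | lower bound | upper bound |
|---|---|---|
| MWIS | $\pi(G)/(6n)$ | $O(n^3\pi(G))$ |
| KCG, KFG | $\pi(G)/(6n)$ | $O(n^3P^2\pi(G))$ |
| weighted vertex cover | no bound $\pi(G)^{\Omega(1)}/n^{O(1)}$ holds | $O(n^3\pi(G))$ |

Table 1: Size of exact pure dynamic programs on an arbitrary graph $G$.

### 1.1. Basic Definitions

Components are identified with their vertex sets. The open and closed neighborhoods of a set $D$ are $N(D)$ and $N[D]$. A component $C$ of $G-S$ is *full* if $N(C)=S$.

**Definition.** *Torso*

For $W\subseteq V$, the torso $G\langle W\rangle$ has vertex set $W$. Two vertices are adjacent in it if $G$ contains a path between them with no inner vertex in $W$. For $W'\subseteq W$ we have $G\langle W\rangle\langle W'\rangle=G\langle W'\rangle$.

**Definition.** *Potential maximal clique*

A minimal triangulation of $G$ is a chordal graph obtained by adding an inclusion-minimal set of *fill edges*. A potential maximal clique (PMC) is a maximal clique of some minimal triangulation.

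**Theorem 1** (Bouchitté and Todinca [6])**.** *A set $\Omega$ is a PMC of $G$ if and only if $G\langle\Omega\rangle$ is complete and $G-\Omega$ has no full component.*

The completeness of the torso implies the following property.

> (F) If $S$ is a proper subset of a PMC $\Omega$, then $\Omega\setminus S$ lies in a single component of $G-S$, and this component is full.

In particular, no PMC properly contains another one.

**Definition.** *Sufficient list*

A list $\Pi$ of PMCs *captures* an independent set $I$ if $G$ has a tree-decomposition in which every bag belongs to $\Pi$ and contains at most one vertex of $I$. The list is *sufficient* if it captures all independent sets, or equivalently all maximal ones. The minimum length of a sufficient list is $\pi(G)$.

Lemma 2 below shows that capturing is exactly the condition used in [15] and [17, Theorem 2].

**Definition.** *Circuit*

A circuit is an acyclic digraph whose sources are labeled by $0$ or by variables $x_v$, $v\in V$. Every other gate has two predecessors and is a *sum gate* or a *choice gate*. Either all choice gates compute maxima or all compute minima. The size is the number of gates, including sources.

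A *derivation* at a gate $g$ is a tree obtained by going backwards from $g$, following both predecessors of each sum gate and one predecessor of each choice gate. The variables at its leaves form a multiset $J$ of vertices, and we say that $g$ *produces* $J$. The value of $g$ is the maximum (resp. minimum) of $x(J)$ over these multisets. A circuit with one output is *sound* if the output produces only independent sets, without repeated vertices.

**Definition.** *Pure dynamic program*

A pure dynamic program for MWIS (resp. weighted vertex cover) on $G$ is a $(\max,+)$ circuit (resp. $(\min,+)$ circuit) that computes the optimal value for all $x\ge0$.

For KCG (resp. KFG) we follow the dynamic programming by profits of [17]. Fix any positive integer profits. A pure dynamic program is a $(\min,+)$ circuit in the weights that has, for every attainable profit $t$, a gate computing

$$\min\{w(S)\mid p(S)=t,\ S\text{ is an independent set (resp. a vertex cover)}\}\tag{1}$$

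for all $w\ge0$. The circuit may depend arbitrarily on $G$ and $p$.

## 2. A Tight Lower Bound for Every Graph

The gates of a circuit need not correspond to minimal separators, and one gate may occur in exponentially many derivations. We will attach to each input wire of a choice gate a fixed collection of PMCs. These collections will fit together into a tree-decomposition for every derivation. Three lemmas prepare the construction.

**Lemma 2.** *If all bags of a tree-decomposition of $G$ are PMCs, then they are the maximal cliques of a minimal triangulation. In particular, at most $n$ of them are distinct.*

*Proof.* Contract all tree edges between equal bags. Turning the bags into cliques gives a chordal graph $G'$. Since distinct PMCs are incomparable, the bags are the maximal cliques of $G'$, and a chordal graph has at most $n$ of these.

Let $xy$ be a fill edge in a bag $\Omega$. By Theorem 1, some component $C$ of $G-\Omega$ has $x,y\in N(C)$. The bags meeting $C$ lie in one branch of the tree at $\Omega$, so the neighbor $\Omega'$ of $\Omega$ in this branch contains $x$ and $y$. For $z\in\Omega\setminus\Omega'$ and $z'\in\Omega'\setminus\Omega$, the edge $xy$ is the only chord of the cycle $xzyz'$ in $G'$. By Rose et al. [20], a triangulation is minimal if every fill edge is the only chord of a 4-cycle. □

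**Lemma 3.** *If $G[D]$ is connected, then every PMC of $G\langle N[D]\rangle$ is a PMC of $G$.*

*Proof.* Let $\Omega$ be a PMC of $G^*=G\langle N[D]\rangle$. Then $G\langle\Omega\rangle=G^*\langle\Omega\rangle$ is complete. Suppose that $G-\Omega$ has a full component $C$.

If $C$ contains a vertex $z\in N[D]$, then $z$ reaches every vertex of $\Omega$ by a path through $C$. Restricting these paths to $N[D]$ shows that the component of $z$ in $G^*-\Omega$ is full. Otherwise $C$ has no neighbor in $D$. Then $\Omega=N(C)\subseteq N(D)$, and the component of $G^*-\Omega$ containing $D$ is full. Both cases contradict Theorem 1. □

For $B\subseteq V$, a *$B$-frame* of $G$ is a tree-decomposition with the following properties.

- (a) For each component $D$ of $G[B]$ there is one *open* bag, equal to $N[D]$.
- (b) Its intersection with each neighboring bag is a clique of $G\langle N[D]\rangle$.
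- (c) All other bags, called *closed*, are PMCs of $G$ disjoint from $B$.

Every clique lies in some bag of any tree-decomposition. By (b), an open bag can therefore be replaced by any tree-decomposition of $G\langle N[D]\rangle$: each neighbor is attached to a bag containing the old intersection. The intersections do not change, so the open bags can be replaced independently.

**Lemma 4.** *For every graph $G$ and every $B\subseteq V$, a $B$-frame can be computed in polynomial time.*

*Proof.* Contract each component $D$ of $G[B]$ to a vertex $v_D$, and call the result $G'$. The new vertices are independent. As in [15], we turn all other vertices into a clique, which gives a chordal graph, and compute a minimal triangulation of $G'$ inside it. No fill edge is incident to a vertex $v_D$. Take a clique tree of this triangulation, i.e. a tree-decomposition into its maximal cliques.

The bags containing $v_D$ form a subtree $T_D$, and their union is $N_{G'}[v_D]$. These subtrees are pairwise disjoint. Merge each $T_D$ into one bag and replace $v_D$ by $D$. This gives a tree-decomposition of $G$ satisfying (a).

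Any other bag $\Omega$ is a PMC of $G'$ without contracted vertices. The components of $G'-\Omega$ and $G-\Omega$ correspond to each other and have the same neighborhoods. Thus Theorem 1 gives (c).

For (b), consider an edge of the clique tree between $\Omega'\in T_D$ and $\Omega\notin T_D$. The set $S=\Omega\cap\Omega'$ contains no contracted vertex and remains the intersection after merging. By (F), the component of $G'-S$ containing $\Omega\setminus S$ is full. It lies on the side of $\Omega$ and hence avoids $N_{G'}[v_D]$. After undoing the contractions, it connects any two vertices of $S$ outside $N[D]$. □

**Theorem 5.** *Given a sound circuit for $G$ with $s$ choice gates, one can compute in polynomial time a list of at most $n(2s+n+1)$ PMCs that captures every set produced at the output.*

*Proof.* Delete all gates without a path to the output. Let $A_g$ be the set of vertices whose variables have a path to gate $g$.

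Consider a sum gate with predecessors $g'$ and $g''$. Any $u\in A_{g'}$ and $v\in A_{g''}$ occur at two different leaves of some derivation at the output. By soundness, $A_{g'}$ and $A_{g''}$ are disjoint and have no edge between them (cf. [14, Lemma 10]).

Fix the following frames once and for all:

- (i) an $A_o$-frame of $G$, where $o$ is the output;
- (ii) for each vertex $v$, an $\emptyset$-frame of $G\langle N[v]\rangle$;
- (iii) for each wire from a gate $g'$ into a choice gate $g$, and each component $D$ of $G[A_g]$, an $(A_{g'}\cap D)$-frame of $G\langle N[D]\rangle$.

Let $\Pi$ consist of all their closed bags. These are PMCs of $G$ by Lemma 3.

*Claim.* Suppose that a derivation at $g$ yields $J$, and let $D$ be a component of $G[A_g]$. Then $G\langle N[D]\rangle$ has a tree-decomposition whose bags belong to $\Pi$ and contain at most one vertex of $J$ each.

We use induction on the derivation. For the source $0$ there is no component, and for the source $x_v$ we use frame (ii).

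At a sum gate, $D$ is a component of $G[A_{g'}]$ for one predecessor $g'$. The vertices contributed by the other predecessor avoid $N[D]$. Hence we can keep the decomposition obtained for $g'$.

At a choice gate, let $g'$ be the predecessor used by the derivation, and take frame (iii). Since $J\subseteq A_{g'}\subseteq A_g$, we have $J\cap N[D]\subseteq A_{g'}\cap D$. So the closed bags avoid $J$. The torso $G\langle N[D]\rangle$ has the same edges at vertices of $D$ as $G$. The open bags are therefore the sets $N_G[D']$, where $D'$ is a component of $G[A_{g'}]$ inside $D$, and their torsos are the graphs $G\langle N[D']\rangle$. Replacing them by the decompositions given by induction proves the claim.

Now insert the decompositions for the output into frame (i). This shows that $\Pi$ captures every produced set.

It remains to count. Each frame in (i) and (ii) has at most $n$ closed bags. For a wire in (iii), choose a derivation at the output that uses it. The construction treats all components of $G[A_g]$ for every gate $g$ of this derivation. Hence all closed bags belonging to the wire appear in one tree-decomposition of $G$ into PMCs. By Lemma 2 there are at most $n$ of them. There are $2s$ such wires. □

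**Theorem 6.** *For every graph $G$, every pure dynamic program for MWIS, KCG or KFG on $G$ has size at least $\pi(G)/(6n)$.*

*Proof.* Let $\tau$ be the size. Every variable must occur, so $\tau\ge n$. It suffices to find a sound circuit with at most $2\tau$ choice gates that produces all maximal independent sets. Then Theorem 5 gives $\pi(G)\le n(4\tau+n+1)\le6n\tau$.

*MWIS.* Evaluating the circuit on the indicator vectors of single vertices and of edges shows that it is sound. The indicator vector of a maximal independent set shows that this set is produced.

*KCG.* Consider the gate computing (1), and call the sets in (1) *admissible*. If the gate produces $J$, then weight $0$ on $J$ and $1$ elsewhere shows that $J$ contains an admissible set.

Conversely, let $S$ be admissible, and put weight $1$ on $S$ and $n+1$ elsewhere. Profits are positive, so no proper subset of $S$ is admissible, and the gate has value $|S|$. A produced multiset of this weight uses only vertices of $S$ and contains an admissible set. Thus it equals $S$. It follows that the produced multisets of least profit are exactly the admissible sets.

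We now take the lower envelope in the sense of [11]. Let $\ell(g)$ be the least profit of a multiset produced by $g$. If the two predecessors of a choice gate have different values of $\ell$, replace the gate by the predecessor with the smaller value. By induction, every gate now produces exactly its former multisets of least profit. Joining the gates for (1) by fewer than $\tau$ new choice gates gives a circuit that produces exactly the independent sets.

*KFG.* The same steps give a circuit that produces exactly the vertex covers. Delete unused gates and define $A_g$ as before. Then $A_o=V$. At every sum gate the sets of the two predecessors are disjoint, since no vertex is ever repeated.

Replace every variable by $0$. Then, on each wire from $g'$ into a choice gate $g$, add the sum of the variables of $A_g\setminus A_{g'}$. By induction, $g$ now produces the complements in $A_g$ of its former sets. So the output produces exactly the independent sets, and no choice gate has been added. □

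The matching upper bound is a version of the known recursion from [10, 15, 17]. We include it because we need a circuit whose size is linear in the length of the list.

**Theorem 7.** *If a list $\Pi$ captures some set, then there is a sound circuit of size $O(n^3|\Pi|)$ that produces all sets captured by $\Pi$. Moreover, the upper bounds of Table 1 hold.*

*Proof.* Let $D$ be a component of $G$, or of $G-\Omega_0$ for some $\Omega_0\in\Pi$. We say that $\Omega\in\Pi$ *fits* $D$ if $N(D)\subsetneq\Omega\subseteq N[D]$. For $Z\subseteq N(D)$ with $|Z|\le1$ let

$$f(D,Z)=\max_{\Omega,Z'}\Big\{x(Z'\cap D)+\sum_C f\big(C,Z'\cap N(C)\big)\Big\}.\tag{2}$$

Here $\Omega$ fits $D$, the set $Z'\subseteq\Omega$ satisfies $|Z'|\le1$ and $Z'\cap N(D)=Z$, and $C$ ranges over the components of $G-\Omega$ inside $D$. States without any term are dropped, together with the terms that use them. The output is the sum of $f(D,\emptyset)$ over the components of $G$. By induction on $|D|$, state $f(D,Z)$ produces only sets $J\subseteq D$ such that $J\cup Z$ is independent.

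Take a tree-decomposition that captures $I$. If $D$ is a component of $G-\Omega_0$ for a bag $\Omega_0$, let $\Omega$ be the bag nearest to $\Omega_0$ that meets $D$. If $D$ is a component of $G$, take any bag meeting it. In both cases $N(D)\subsetneq\Omega$, so $\Omega$ fits $D$ by (F). Choosing $Z'=I\cap\Omega$ shows inductively that $f(D,I\cap N(D))$ produces $I\cap D$.

If $\Omega$ fits $D$, then $D$ is determined by $\Omega$ and $N(D)$. If $N(D)\neq\emptyset$, then (F) applied to $\Omega_0$ gives a second full component of $G-N(D)$. This is also a component of $G-\Omega$. Hence $\Omega$ fits at most $n+1$ sets $D$. So (2) has $O(n^2|\Pi|)$ terms in total, each of size $O(n)$.

Replacing $Z'\cap D$ by $(\Omega\cap D)\setminus Z'$ produces the complements of the same sets, which are vertex covers. To obtain (1), use a sufficient list and replace every gate by a table indexed by profits. A choice gate becomes an entrywise minimum, and a sum gate becomes a $(\min,+)$ convolution of size $O(P^2)$. □

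**Corollary 8.** *For any graph class the following are equivalent:*

- *$\pi$ is polynomially bounded;*
- *MWIS has pure dynamic programs of polynomial size;*
- *KCG has pure dynamic programs of size polynomial in $n$ and $P$;*
- *KFG has pure dynamic programs of size polynomial in $n$ and $P$.*

**Remark 1.** Theorem 5 does not require an exact circuit. For example, the PTAS of [17] for $H$-minor free graphs searches the independent sets of a few induced subgraphs of bounded treewidth. For fixed accuracy, a sound circuit of polynomial size produces all of them. Hence the same guarantee is also attained over a polynomial list of PMCs.

## 3. Graphs without Short Lists

Like Korhonen [14], we show that a random independent set is unlikely to avoid a given balanced separator. By Bollobás [5], there is a constant $\gamma>0$ such that for every large even $k$ some cubic graph $H_k$ on $k$ nodes has the following property: at least $\gamma|U|$ edges leave every set $U$ of at most $k/2$ nodes.

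**Lemma 9.** *Let $G$ contain disjoint cliques $K_u$, one for each node of $H_k$. For each edge $e=uv$ of $H_k$ let $R_e\supseteq K_u\cup K_v$ be a vertex set, with no vertex lying in more than three of these sets. Let independent random variables $\xi_e$ determine an independent set $I$ that meets every $K_u$, and let $0<\rho\le1$.*

*Suppose that the following holds for all $e=uv$ and $\Omega\subseteq V$ such that $K_u\setminus\Omega$ and $K_v\setminus\Omega$ are nonempty and lie in different components of $G-\Omega$: there is an event of probability at most $\rho$, depending only on $\xi_e$, that occurs whenever $I\cap\Omega\cap R_e=\emptyset$. Then*

$$\pi(G)\ge\frac{(1/\rho)^{\gamma k/2-3}}{n+1}.\tag{3}$$

*Proof.* Let $\Pi$ be sufficient. Mark the $k$ vertices of $I$ in the cliques $K_u$. A tree-decomposition capturing $I$ has a bag $\Omega$ such that every component of $G-\Omega$ contains at most $k/2$ marked vertices. Put $Z=I\cap\Omega$. At most $(n+1)|\Pi|$ pairs $(\Omega,Z)$ arise in this way.

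Fix such a pair. Group the nodes $u$ with $K_u\cap Z=\emptyset$ by the component containing $K_u\setminus\Omega$. The remaining node, if there is one, forms its own group. Every group has at most $k/2$ nodes, so at least $\gamma k/2$ edges of $H_k$ join different groups. At most three of them satisfy $R_e\cap Z\ne\emptyset$. For all the others the hypothesis applies, and their independent events must occur if $I\cap\Omega=Z$.

Thus $\Pr[I\cap\Omega=Z]\le\rho^{\gamma k/2-3}$. Summing over all pairs gives (3). □

**Remark 2.** The proof remains valid if each bag is replaced by a superset containing no further vertex of $I$. Hence (3) also bounds the number of *containers* in the method of Abrishami et al. [1]. We do not know whether containers can be superpolynomially fewer than $\pi(G)$.

Sections 4 and 5 use the same construction. Let $Q$ be a finite set with a symmetric relation called *clashing*, and let $L\ge0$. The graph $G(k,Q,L)$ is defined as follows.

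- Every node $u$ of $H_k$ is replaced by a *chain* of cliques $K_u^0,\dots,K_u^{2L}$, each a copy of $Q^3$. Vertices of consecutive cliques are adjacent if their triples differ.
- The edges at $u$ are numbered $0,1,2$. Edge number $i$ is assigned coordinate $i$ of these triples and the *port* $K_u^{iL}$.
- For every edge $e$, vertices in its two ports are adjacent if their $e$-coordinates clash.

This graph has $n=k(2L+1)|Q|^3$ vertices. A *rectangle* is a set $X\times Y\subseteq Q^2$ that contains no clashing pair.

**Lemma 10.** *If some distribution on the non-clashing pairs gives every rectangle probability at most $\rho\le1$, then $G(k,Q,L)$ satisfies (3).*

*Proof.* For each edge $e=uv$, draw a pair $\xi_e$ and use its entries as the $e$-coordinates at $u$ and $v$. Let $I$ contain the resulting triple of each node in every clique of its chain. Put $K_u=K_u^0$, and let $R_e$ consist of the chains of $u$ and $v$.

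Let $\Omega$ be as in Lemma 9. If it contains an entire clique of one of these two chains, the empty event will do. Otherwise walk from $K_u$ to its port for $e$, cross to the other port, and continue to $K_v$. For some consecutive cliques $K,K'$ on this walk, there is no edge between $K\setminus\Omega$ and $K'\setminus\Omega$.

If these are the two ports, their remaining $e$-coordinates form a rectangle. If they belong to one chain, both sets consist of the same single triple, which fixes one entry of $\xi_e$. The non-clashing pairs with one fixed entry also form a rectangle. In both cases, $I\cap\Omega\cap R_e=\emptyset$ confines $\xi_e$ to a rectangle determined by $\Omega$. □

We will also use the following consequence of the greedy covering bound of Lovász [16] and LP duality.

> (D) If $M$ elements cannot be covered by fewer than $s$ members of a set family, then some distribution on the elements gives every member probability at most $(1+\ln M)/s$.

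## 4. An FPTAS beyond Pure Dynamic Programming

Choose a prime $q$ with $2^k\le q\le2^{k+1}$, and let $L=2^k$. Let $Q$ contain one nonzero vector from each one-dimensional subspace of $\mathbb F_q^3$. Two vectors $a,b$ clash if $\langle a,b\rangle=0$. Put $G_k=G(k,Q,L)$. A *representation* of an induced subgraph of $G_k$ consists of $H_k$, $q$, and the clique and triple of each vertex.

The clashing relation has only small rectangles, but it is described by a matrix of rank three. We exploit this by representative sets, a technique taken from Bodlaender et al. [4] and Fomin et al. [9].

**Theorem 11.** *The graphs $G_k$ satisfy $\pi(G_k)\ge n^{\Omega(\log n)}$. Nevertheless, KCG and KFG have an FPTAS on the class of all their induced subgraphs, if a representation is given.*

*Proof.* *Lower bound.* We have $|Q|=q^2+q+1$. The $0/1$ matrix of clashing pairs is symmetric and has row sums $q+1$. Its square has $q+1$ on the diagonal and $1$ elsewhere. So its eigenvalues orthogonal to the all-ones vector are $\pm\sqrt q$. For a rectangle $X\times Y$ this gives

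$$0\ge\frac{(q+1)|X||Y|}{|Q|}-\sqrt{q|X||Y|},$$

and hence $|X||Y|\le q|Q|^2/(q+1)^2\le q|Q|$. There are $q^2|Q|$ non-clashing pairs, so Lemma 10 applies to the uniform distribution with $\rho=1/q$. Since $n=2^{\Theta(k)}$, the bound (3) is $2^{\Omega(k^2)}=n^{\Omega(\log n)}$.

*Algorithm.* Consider an induced subgraph with $n'$ vertices, nonnegative integer profits and weights of arbitrary sign. We compute a lightest independent set for each profit, in time polynomial in the input size and $P$. This solves KCG. Negating the weights and taking complements solves KFG and decides its feasibility. By Pruhs and Woeginger [18], such an exact algorithm yields an FPTAS.

Suppose first that $n'\le L$. Join two nonempty cliques if they are consecutive in a chain or are the ports of one edge. A cycle in this auxiliary graph would pass between two ports of a chain and thus contain more than $L$ cliques. So the auxiliary graph is a forest. We apply dynamic programming on this forest, recording the profit and the vertex chosen in the current clique, if any.

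Now let $n'>L$. Given an independent set, assign to each port two vectors in $\mathbb F_q^3\times\mathbb F_q\times\mathbb F_q$:

$$\begin{aligned}
\lambda&=(a,0,1),&\mu&=(a,1,0)&&\text{if its chosen vertex has coordinate }a\text{ for this edge},\\
\lambda&=(0,1,0),&\mu&=(0,1,1)&&\text{if it has no chosen vertex}.
\end{aligned}$$

For the two ports of an edge, the product of $\lambda$ at one with $\mu$ at the other is zero exactly if they hold adjacent vertices.

Order the nodes of $H_k$, and let $V_i$ be the vertex set of the first $i$ chains. Consider the edges of $H_k$ leaving the first $i$ nodes. For an independent set $S\subseteq V_i$, let $\varphi(S)$ be the tensor product of its vectors $\lambda$ on these edges. For an independent set $T$ disjoint from $V_i$, let $\psi(T)$ be the corresponding product of the vectors $\mu$. Then

$$S\cup T\text{ is independent}\iff\langle\varphi(S),\psi(T)\rangle\ne0.\tag{4}$$

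The dimension is at most $5^{3k/2}\le L^4<(n')^4$.

For each $i$ we construct a family $\mathcal F_i$ of independent subsets of $V_i$ with the following invariant. In every independent set $I$, the part $I\cap V_i$ can be replaced by a member of $\mathcal F_i$ with the same profit and no larger weight, preserving independence. We start with $\mathcal F_0=\{\emptyset\}$.

In step $i$, compute a lightest independent subset of chain $i$ for each profit and each choice of its intersections with the three ports. This is dynamic programming along a path. Form all independent unions of these sets with members of $\mathcal F_{i-1}$. The resulting candidates satisfy the invariant, because the chain is joined to other chains only at its ports.

For each profit, scan the candidates by nondecreasing weight. Keep a candidate only if its vector $\varphi$ is outside the span of those already kept for this profit. If a discarded set $S$ has $\langle\varphi(S),\psi(T)\rangle\neq0$, then by linearity so does a kept set of no larger weight. By (4) the invariant is preserved. At most $(n')^4$ sets remain for each profit, and $\mathcal F_k$ contains the required solutions. □

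## 5. Finding a Short List Is Hard

Korhonen [14] showed that on bounded degree and minor-free graphs, a pure dynamic program for MWIS can be constructed in time polynomial in the size of a smallest one. We rule this out for general graphs, unless $\mathcal P=\mathcal{NP}$. The reduction uses lexicographic powers, as in the work of Chalermsook et al. [8] on biclique covers.

**Theorem 12** (Zuckerman [21])**.** *For every $\varepsilon>0$ it is $\mathcal{NP}$-hard to distinguish $m$-vertex graphs $F$ with $\chi(F)\le m^\varepsilon$ from those with $\chi(F)\ge m^{1-\varepsilon}$.*

**Theorem 13.** *For every constant $d>3$ it is $\mathcal{NP}$-hard to distinguish graphs with $\pi(G)\le n^3$ from graphs with $\pi(G)\ge n^d$.*

*Proof.* Fix a large even $k$ with $\gamma k/2-3\ge6d+8$. Put $h=4k$ and $\varepsilon=1/(2k)$. Let $F$ be an instance of Theorem 12, where we may assume that $m$ is large.

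Let $Q=V(F)^h$. Two words clash if they are distinct and their letters at the first differing position are adjacent in $F$. The graph $G=G(k,Q,0)$ has $n=km^{3h}$ vertices.

*Case $\chi(F)\le m^\varepsilon$.* Fix an optimal coloring. There are at most $m^{\varepsilon h}=m^2$ color sequences of length $h$. For each of them, let $X$ be the set of words with this sequence. Then $X\times X$ is a rectangle.

Further, choose a position $i$, colors for the earlier positions, and distinct nonadjacent letters $y,z$. Among the words with these colors, let $X$ and $Y$ consist of those with $i$-th letter $y$ and $z$, respectively. Then $X\times Y$ is a rectangle. Altogether, $O(m^4)$ rectangles cover all non-clashing pairs, including all pairs $(a,a)$.

Orient $H_k$. There are $O(m^{6k})=O(\sqrt n)$ ways to assign one of these rectangles to each edge. For each assignment, keep the vertices whose three coordinates lie in the respective sides of the rectangles. Kept vertices of different cliques are nonadjacent, so $O(n)$ gates produce all independent sets of kept vertices. Every independent set of $G$ is kept under some assignment. Thus Theorem 5 gives $\pi(G)=O(n^{5/2})$, which is at most $n^3$.

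*Case $\chi(F)\ge m^{1-\varepsilon}$.* By (D), some distribution on $V(F)$ gives every independent set probability at most $m^{-1/2}$. Draw the letters of a word $a$ independently from it, and consider the pair $(a,a)$.

For a rectangle $X\times Y$, no two words of $X\cap Y$ clash. Hence the letters that follow any fixed prefix in these words form an independent set of $F$. It follows that $\Pr[a\in X\cap Y]\le m^{-h/2}$. Lemma 10 yields $\pi(G)\ge m^{(3d+4)h}/(n+1)\ge n^d$. □

**Corollary 14.** *Unless $\mathcal P=\mathcal{NP}$, no algorithm finds for every graph $G$ a sufficient list, or a pure dynamic program for MWIS, in time polynomial in $n+\pi(G)$.*

*Proof.* Run such an algorithm with the time limit that applies when $\pi(G)\le n^3$. If it stops, its output shows that $\pi(G)$ is bounded by a fixed polynomial in $n$, directly or by Theorem 6. For large $d$ this decides the problem of Theorem 13. □

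## 6. Forcing Graphs and Vertex Cover

By Corollary 8, a small pure dynamic program for MWIS always yields one for KCG. One might expect the same for weighted vertex cover and KFG. However, a minimizing circuit may count a vertex twice in non-optimal derivations, and prescribing the profit removes this advantage. We show that the advantage can be superpolynomial.

Let $X$ be a clique and $Y$ an independent set of a graph $\Gamma$, with $X\cap Y=\emptyset$. A set $W$ *separates* this pair if $X\subseteq W$ and $Y\cap W=\emptyset$.

**Theorem 15** (Balodis et al. [3, Corollary 3])**.** *For infinitely many $r$ there is a graph $\Gamma$ on $r$ vertices for which the minimum number $\sigma$ of sets needed to separate all such pairs is at least $2^{(\log r)^{2-o(1)}}$.*

**Theorem 16.** *There is an infinite family of graphs on which weighted vertex cover has pure dynamic programs of polynomial size, while every pure dynamic program for MWIS, or for KFG with any positive profits, has size at least $n^{(\log n)^{1/2-o(1)}}$.*

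*Proof.* Take $\Gamma$ from Theorem 15. There are at most $3^r$ disjoint pairs. By (D), there is a distribution on them under which every set $W$ separates a random pair with probability at most $3r/\sigma$.

Draw $\sigma$ pairs independently. A fixed set $W$ separates at least $18r$ of them with probability at most $\binom{\sigma}{18r}(3r/\sigma)^{18r}<2^{-18r}$. By a union bound, there are pairs $(X_a,Y_a)$, $a\in Q=\{1,\dots,\sigma\}$, of which every set separates fewer than $18r$.

Let $k=2\lceil\log\sigma/\log r\rceil$ and orient $H_k$. For each node $u$ take a clique $K_u=Q^3$, with one coordinate for each incident edge. For each edge $e$ from $u$ to $v$ take a copy $B_e$ of $V(\Gamma)$ without edges. Join a vertex of $K_u$ with $e$-coordinate $a$ to the copy of $X_a$. Join a vertex of $K_v$ with $e$-coordinate $b$ to the copy of $Y_b$. Put $B=\bigcup_eB_e$. The resulting graph $G$ has $n=\sigma^{\Theta(1)}$ vertices, and $k\ge(\log n)^{1/2-o(1)}$.

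*Vertex cover.* Let $Z$ range over the subsets of $B$ with at most one vertex in each $B_e$, and consider

$$\min_Z\Big\{w(Z)+\sum_u\ \min_{S_u\subseteq K_u,\ |S_u|\le1}\big[w(K_u\setminus S_u)+w\big((N(S_u)\cap B)\setminus Z\big)\big]\Big\}.\tag{5}$$

Every produced multiset contains the vertex cover $\bigcup_u\big((K_u\setminus S_u)\cup(N(S_u)\cap B)\big)$. Conversely, every minimal vertex cover has this form.

A clique and an independent set of $\Gamma$ share at most one vertex. So the sets $N(S_u)\cap B$ overlap in at most one vertex of each $B_e$. Taking these vertices as $Z$ produces the cover without repetitions. Hence (5) is the minimum weight of a vertex cover. Its size is $(r+1)^{3k/2}\cdot O(n^2)=n^{O(1)}$.

*Lower bound.* We apply Lemma 9 with $R_e=K_u\cup K_v\cup B_e$. Choose $\xi_e$ uniformly from $Q$ and use it as the $e$-coordinate at both ends of $e$. Let $I$ consist of the resulting $k$ vertices and all vertices of $B$ adjacent to none of them.

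Given $e$ and $\Omega$ as in the lemma, put $U=\Omega\cap B_e$. Let $W$ be the set of vertices of $B_e\setminus\Omega$ with a neighbor in $K_u\setminus\Omega$. Suppose that $I\cap\Omega\cap R_e=\emptyset$ and $\xi_e=a$. Then

$$X_a\setminus U\subseteq W,\qquad Y_a\cap W=\emptyset,\qquad U\subseteq X_a\cup Y_a.$$

The second relation holds because $K_u\setminus\Omega$ and $K_v\setminus\Omega$ lie in different components. The third holds because all other vertices of $B_e$ belong to $I$.

Thus $W\cup(X_a\cap U)$ separates $(X_a,Y_a)$. Moreover, $X_a\cap U$ is the clique in a partition of $U$ into a clique and an independent set of $\Gamma$. The cliques of two such partitions differ by at most one vertex in each direction, so there are at most $(r+1)^2$ of them. Consequently, $\Omega$ confines $a$ to at most $18r(r+1)^2$ values.

Lemma 9 applies with $\rho=\sigma^{-1+o(1)}$ and gives $\pi(G)\ge n^{\Omega(k)}$. Theorem 6 completes the proof. □
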